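# Complex uniqueness in Candecomp/Parafac at the critical rank, for arrays with a mode of size at most four or with symmetric slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Candecomp/Parafac solution for an I×J×K array cannot be essentially unique over the complex field if it has more than (I−1)(J−1)+1 components. At this critical rank, random solutions are not unique over that field when I, J ≥ 3. Stegeman and Ten Berge found an exceptional 3×3×5 solution that is unique and whose ranks equal its k-ranks. We show that real solutions with these properties exist at the critical rank, with K equal to that rank, whenever 2 ≤ min(I,J) ≤ 4. For symmetric slices, we show that the largest number of components of a solution that is unique over the complex field is I(I−1)/2+1, for every I ≥ 2. This number is attained with ranks equal to k-ranks, except possibly for I = 5 and I = 9. The nonsymmetric case with min(I,J) ≥ 5 remains open.

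*Keywords:* Candecomp; Parafac; Indscal; Uniqueness; k-rank; Critical rank

## 1. Introduction

Candecomp/Parafac (CP) represents the K slices of an I×J×K array as

$$X_k=AC_kB',\qquad k=1,\dots,K, \tag{1}$$

where A, B and C have r columns and $C_k$ holds row k of C on its diagonal (Carroll and Chang, 1970; Harshman, 1970). A solution is essentially unique if the array determines it up to the order and scale of the components. We call it *unique over ℂ* if this remains true when complex alternatives are admitted. For a real solution, this implies essential uniqueness in the usual sense.

The k-rank $k_A$ is the largest m such that any m columns of A are linearly independent. Kruskal (1977) proved uniqueness under the condition $k_A+k_B+k_C\ge 2r+2$. Ten Berge and Sidiropoulos (2002) conjectured that this condition is necessary when ranks and k-ranks coincide. Stegeman and Ten Berge (2006) gave two counterexamples.

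Their first counterexample has a special feature. A random 3×3×5 array of rank 5 has six solutions, obtained by choosing five out of six available components (Ten Berge, 2004). In the counterexample, the sixth component has merged with one of the other five. We ask how far this way of obtaining uniqueness can be taken.

For K ≥ r, random solutions are unique over ℂ when r ≤ (I−1)(J−1). At the *critical rank* r = (I−1)(J−1)+1, there are $\binom{I+J-2}{I-1}$ available complex components, any r of which give a solution (Chiantini and Ottaviani, 2012). Over the reals, uniqueness may survive because the surplus components are not real (Ranestad, Seigal and Wang, 2024). Uniqueness over ℂ requires that all surplus components merge with the given ones. For 4×J×r arrays, $\binom{J+2}{3}$ components must collapse to 3J−2.

For symmetric slices, the critical rank is I(I−1)/2+1, and $2^{I-1}$ components are available. Wang and Seigal (2024) show that random solutions of this rank are not unique over ℂ when I ≥ 4. They also study special matrices by means of systems of quadrics. Their notion of identifiability requires neither linearly independent components nor full k-rank, and both are needed here.

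We construct the required collapse in Section 3 for min(I,J) ≤ 4, and in Section 4 for symmetric slices.

## 2. The bound for uniqueness over ℂ

Let L be the complex span of the matrices $a_1b_1',\dots,a_rb_r'$. The following criterion is known (see Liu and Sidiropoulos, 2001; Jiang and Sidiropoulos, 2004).

**Lemma 1.** *If a solution is unique over ℂ, then the $a_ib_i'$ are linearly independent, and every rank-1 matrix in L is a multiple of one of them. If $C=I_r$, the converse holds.*

*Proof.* The coefficients of a linear dependence can be added to a row of C without changing the array. A further rank-1 matrix in L can be exchanged for one member of the basis. Conversely, if $C=I_r$, the slices span L. The components of any solution with at most r terms must then form a basis of L. ∎

The rank-1 matrices form a projective variety of dimension I+J−2 in a projective space of dimension IJ−1. If L meets it in finitely many points, then (r−1)+(I+J−2) ≤ IJ−1. Hence uniqueness over ℂ implies, for any K,

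$$r\le (I-1)(J-1)+1. \tag{2}$$

When A = B, the same argument within the symmetric matrices gives

$$r\le I(I-1)/2+1. \tag{3}$$

We prove the following two results.

**Theorem 1.** *Let 2 ≤ min(I,J) ≤ 4 and r = (I−1)(J−1)+1. There are real matrices A (I×r) and B (J×r), with $k_A=I$ and $k_B=J$, such that $(A,B,I_r)$ is unique over ℂ.*

**Theorem 2.** *Let I ≥ 2 and r = I(I−1)/2+1. There is a real I×r matrix A such that $(A,A,I_r)$ is unique over ℂ. If I ∉ {5, 9}, then A can be chosen with $k_A=I$.*

By Lemma 1, deleting components from these solutions preserves uniqueness. It also preserves the equality of ranks and k-ranks. Thus (2) and (3) give the exact range of r in the cases covered.

## 3. Uniqueness for 3×J×(2J−1) and 4×J×(3J−2) arrays

We may assume I ≤ J. For I = 2, any A and B of full k-rank satisfy Kruskal's condition. For I = J = 3, we use Example 1 of Stegeman and Ten Berge (2006), whose calculation is valid over ℂ. From now on, J ≥ 4.

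We first construct a space M of dimension r+1 whose rank-1 matrices form one curve and a few lines. Then we choose a hyperplane of M that meets these in exactly r points. We begin with the second step.

Let a(s) and b(s) be vectors of real Laurent polynomials, each with linearly independent entries. Suppose that the entries of $P(s)=a(s)b(s)'$ span the same space as r+1 consecutive powers of s. The complex span M of the matrices P(s) then has dimension r+1. Denote the coefficients of the lowest and highest power in P(s) by P(0) and P(∞).

Let $\Sigma_0$ be either empty or {P(0), P(∞)}, and put $D=r-|\Sigma_0|$. Evaluate a linear functional on P(s) and remove a fixed power of s. This identifies the functionals on M that vanish on $\Sigma_0$ with the polynomials g of degree at most D. Each Q ∈ M thereby defines a linear functional $\eta_Q$ on these polynomials. By an *evaluation* we mean a multiple, possibly zero, of $g\mapsto g(\tau)$ or of the coefficient of $s^D$.

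**Lemma 2.** *Let D ≥ J+3. Let Σ be $\Sigma_0$, or $\Sigma_0$ together with one matrix $P_*\in M$. Assume the following.*

*(a) The members of Σ are real and of rank 1. Their left factors are linearly independent, and so are their right factors.*

*(b) If $P_*$ is present, then $\pi=\eta_{P_*}$ is not an evaluation.*

*(c) Apart from multiples of P(s) with s ≠ 0, ∞, the rank-1 matrices of M lie in finitely many spaces span{P,Q}. Here P ∈ Σ, and Q ∈ M has rank 1 and is not a multiple of a member of Σ.*

*Then there is a real solution $(A,B,I_r)$ that is unique over ℂ and has $k_A=I$ and $k_B=J$.*

*Proof.* By (a), the only rank-1 matrices in span Σ are multiples of its members. So no Q in (c) lies in span Σ.

Suppose first that $P_*$ is present. Put

$$h=\prod_{i=1}^{D-2}(s-s_i),\qquad g=(s-\sigma)^2h.$$

As our r components we take Σ, P(σ) and the $P(s_i)$. We seek real σ and $s_i$ such that

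1. π(g) = 0;
2. π((s−σ)h) ≠ 0;
3. $\eta_Q(g)\ne0$ for each Q in (c);
4. the numbers $0,\sigma,s_1,\dots,s_{D-2}$ are distinct, and all maximal minors of A and B are nonzero.

These conditions suffice. By 1, the functional g vanishes on all r components. Any functional that vanishes on them is (s−σ)h times a polynomial of degree at most 1. By 1 and 2, it is a multiple of g. Hence the components form a basis of the kernel of g. By (c) and 3, this kernel contains no other rank-1 matrices, and Lemma 1 applies.

To meet the conditions, we exclude finitely many values of σ. Note that D ≥ 5.

First, for all but finitely many σ there is no nonzero ℓ of degree at most 1 such that

$$\pi\big((s-\sigma)^2\ell u\big)=0\quad\text{for all } u \text{ with } \deg u\le D-3. \tag{4}$$

Otherwise, choose one such pair (σ,ℓ), and a second pair whose σ is not a root of $(s-\sigma)^2\ell$. Regard the two products as binary cubics. Their greatest common divisor has degree at most 1, and their multiples span all its multiples of degree D. Then π is an evaluation, contrary to (b).

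Second, for each Q, at most two values of σ admit a nonzero combination of π and $\eta_Q$ that annihilates all multiples of $(s-\sigma)^2$. Indeed, π and $\eta_Q$ are independent. By Hermite interpolation, such combinations for three values of σ would be three independent functionals in a two-dimensional space.

Third, each minor in 4 is a nonzero Laurent polynomial in σ and at most J of the $s_i$. This follows from (a), because each of the curves a(s) and b(s) spans its whole space. For all but finitely many σ, the minor remains nonzero as a function of the $s_i$.

Fix a real σ ≠ 0 outside these exceptions. The polynomial $\varphi(s_1,\dots,s_{D-2})=\pi(g)$ is symmetric and has degree at most 1 in each variable. Its irreducible factors therefore involve disjoint sets of variables. By symmetry, φ is either irreducible and involves all variables, or is constant, or is a multiple of $\prod(\tau-s_i)$. The last two cases give (4), so the first holds. Solving for one variable shows that the real zeros of φ are Zariski dense in the hypersurface φ = 0.

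It remains to see that φ divides none of the polynomials in 2–4. Those in 2 and 3 have degree at most 1 in each variable, so they would have to be constant multiples of φ. For 2, this would give (4). For 3, it is excluded by our second observation. Those in 4, after clearing denominators, involve at most J < D−2 variables. Hence a suitable real zero of φ exists.

If $P_*$ is absent, take $g=\prod_{i=1}^D(s-s_i)$ with general real roots. Use Σ and the $P(s_i)$ as components. They span the kernel of g. Conditions 3 and 4, without σ, amount to the nonvanishing of finitely many nonzero polynomials. ∎

In both examples below, $e_j$ is the unit vector for the coordinate $c_j$, and terms $c_j$ or $e_j$ with j ≤ 0 are omitted. The recurrences for the $c_j$ are those of the division of power series.

**Example 1.** 3×J×(2J−1) arrays

Let k = J−2, a = (x,y,z)′ and $b=(f_1,f_2,c_1,\dots,c_k)'$. Consider the J bilinear equations

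$$\begin{gathered}yf_1=xf_2,\qquad zf_1=yf_2,\qquad yc_1=xf_1+zf_2,\\ yc_j=(x+z)c_{j-1}+xc_{j-2}\quad(2\le j\le k).\end{gathered} \tag{5}$$

As linear equations in the entries of ab′, they are independent. They define a space M of dimension 2J = r+1.

Put $a(s)=(1,s,s^2)'$ and $(f_1,f_2)=(1,s)$, and determine the $c_j$ from (5). Then $c_j$ has lowest exponent −j and highest exponent j+1. The products of x, y, z with $f_1,f_2$ span $1,\dots,s^3$. For each j, the products $xc_j$ and $zc_j$ supply a new lowest and a new highest exponent. So the entries of P(s) span $s^{-k},\dots,s^{k+3}$, and P(s) spans M. The entries of b(s) are independent, since their highest exponents differ.

Next we solve (5) over ℂ, with a and b nonzero. If y ≠ 0, then $(f_1,f_2)\ne0$, since otherwise b = 0. Hence $xz=y^2$, and ab′ is on the curve.

If y = 0, the first three equations give $f_1=f_2=0$. When x+z ≠ 0, b is a multiple of $e_k$. When x+z = 0, b lies in span$\{e_{k-1},e_k\}$. These solutions form two lines through $P_*=(1,0,-1)'e_k'$.

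The matrix $P_*$ is not a multiple of any P(s), including s = 0, ∞. Lemma 2 applies with $\Sigma_0$ empty and D = 2J−1 ≥ J+3.

**Example 2.** 4×J×(3J−2) arrays

Let k = J−3, a = (w,x,y,z)′ and $b=(f_1,f_2,c_1,\dots,c_k,d)'$. Consider the equations

$$wf_1=xf_2,\qquad zf_1=wf_2, \tag{6}$$

$$wd-xc_k=zf_2,\qquad zd-wc_k=yf_1, \tag{7}$$

$$zc_1=xf_1+yf_2, \tag{8}$$

$$zc_j=(y+w)c_{j-1}+xc_{j-2}+wc_{j-3}\quad(2\le j\le k). \tag{9}$$

Each of these J+1 equations contains a product that occurs in no other. They define a space M of dimension 3J−1 = r+1. A curve of solutions is

$$a(s)=(s^3,s^4,1,s^2)',\qquad (f_1,f_2)=(s,1),\qquad d=sc_k+s^{-1},$$

with $c_1=s^{-2}+s^3$ and the other $c_j$ given by (9). No coefficient is negative, so there is no cancellation. Thus $c_j$ has lowest exponent −2j and highest exponent j+2, while d has lowest exponent 1−2k and highest exponent k+3. In particular, the entries of b(s) are independent.

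We show that the entries of P(s) span all 3k+8 = r+1 powers $s^{-2k},\dots,s^{k+7}$. Let $V_j$ be the span of the products of w, x, y, z with $f_1,f_2,c_1,\dots,c_j$. Then $V_0=\mathrm{span}\{1,\dots,s^5\}$.

For j ≥ 1, the generator $yc_j$ of $V_j$ has lowest exponent −2j. All other generators have lowest exponent at least 2−2j. Hence

$$\text{no element of } V_j \text{ has lowest exponent } 1-2j. \tag{10}$$

Adjoin $wc_j$, $xc_j$ and $yc_j$ to $V_{j-1}$, in that order. Each increases the dimension:

- The product $wc_1$ has highest exponent 6. For j ≥ 2, the product $wc_j$ has lowest exponent 3−2j, and (10) applies to $V_{j-1}$.
- The product $xc_j$ has the new highest exponent j+6.
- The product $yc_j$ has the new lowest exponent −2j.

Finally, $yd\notin V_k$ by (10), and xd has the new highest exponent k+7. This gives 6+3k+2 independent products. Consequently, P(s) spans M.

Write $u_x,u_y$ for the unit vectors of the coordinates x and y, and $e_d$ for that of d. Put p = (1,0,−1,0)′. We take

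$$P(0)=u_ye_k',\qquad P(\infty)=u_xe_d',\qquad P_*=p\,e_{k-1}'$$

as the members of Σ, with $P_*$ absent if k = 1. Assumption (a) holds, and D = 3J−4 ≥ J+3.

To verify (c), we solve (6)–(9) over ℂ. Suppose first that $(f_1,f_2)\ne0$. Then (6) gives $w^2=xz$.

If z = 0, then w = 0, and (6)–(8) reduce to $xf_2=yf_1=xf_1+yf_2=0$. This is impossible for a ≠ 0.

If z ≠ 0, put s = w/z. Then $x=s^2z$, and we may scale $(f_1,f_2)$ to (s,1). Comparing the two equations in (7) gives $z=s^2y$. So s ≠ 0, and ab′ is on the curve.

Now suppose that $f_1=f_2=0$. Then z = 0, since otherwise b = 0. If w ≠ 0, then (7) gives $c_k=d=0$, and (9) forces y+w = 0. If w = 0, then (7) reduces to $xc_k=0$. Applying (9) leaves the following possibilities.

| Case | a lies in the span of | b lies in the span of | Member of Σ on the line |
|---|---|---|---|
| w ≠ 0, x ≠ 0 | $p,\ u_x$ | $e_{k-1}$ | $P_*$ |
| w ≠ 0, x = 0 | $p$ | $e_{k-2},\ e_{k-1}$ | $P_*$ |
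| w = 0, xy ≠ 0 | $u_x,\ u_y$ | $e_d$ | P(∞) |
| w = x = 0 | $u_y$ | $e_k,\ e_d$ | P(0) |
| w = y = 0 | $u_x$ | $e_{k-1},\ e_d$ | P(∞) |

All listed pairs satisfy (6)–(9). For small k, a row may be empty or reduce to the indicated member of Σ, which lies on another listed line. This proves (c).

For (b), let k ≥ 2. The functional $zf_2$ vanishes on Σ, but at no P(τ) with τ ≠ 0, ∞. The functional $wc_{k-1}$ vanishes on $\Sigma_0$, but not on $P_*$. On the curve, its exponents lie between 5−2k and k+4. The full range for functionals vanishing on $\Sigma_0$ is from 1−2k to k+6. So π is nonzero, and is not an evaluation at τ ≠ 0, ∞, or at 0, or at ∞.

Lemma 2 applies. This completes the proof of Theorem 1. ∎

## 4. Uniqueness for arrays with symmetric slices

Put $m_k=k(k+1)/2+1$. A *system of order k* consists of k real quadratic forms in k+1 variables, whose complex projective zeros are finite in number and all real. We call xx′ the *square* of a zero x.

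Every rank-1 matrix in the span of the squares is symmetric and is annihilated by the forms. It is therefore a multiple of the square of a zero. By Lemma 1, Theorem 2 asks for a system of order n = I−1 with exactly $m_n$ zeros, whose squares are independent.

Without the condition on the k-rank, a short induction suffices. Order 0 has one zero and no forms. Given a suitable system of order k whose zeros span $\mathbb R^{k+1}$, select k+1 independent zeros. As the squares are independent, some real quadratic form q equals 1 at these zeros and 0 at the others. Adjoin a variable t and the equation $t^2=q(x)$.

The selected zeros split in two, which gives $m_k+k+1=m_{k+1}$ zeros spanning $\mathbb R^{k+2}$. In a relation between their squares, the off-diagonal block forces equal coefficients within each pair. The upper block then forces all coefficients to vanish. This proves the first assertion of Theorem 2.

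That construction puts most zeros in a hyperplane. To obtain full k-rank we proceed differently. Call a system of order k ≥ 2 *good* if at most k of its zeros are marked, and

(i) any k+1 or fewer zeros are linearly independent;

(ii) any $m_k$ zeros that include all marked zeros have linearly independent squares.

**Lemma 3.** *For s ≥ 2 and 0 ≤ ρ ≤ s−2, there is a good system of order s with $2^s-2^\rho+1$ zeros, one of which is marked.*

*Proof.* Fix a real point p, the marked zero. Consider the linear family of systems $(Q_1,\dots,Q_s)$ in which all forms vanish at p and the first ρ are singular at p.

One member is $Q_i=u_iv_i$. Here all $u_i$, and the $v_i$ with i ≤ ρ, are general real linear forms vanishing at p. The other $v_i$ are general real linear forms. Choosing one factor from each $Q_i$ shows that the zeros are p and $2^s-2^\rho$ simple real points.

These simple real zeros persist for nearby real members of the family. The point p has multiplicity at least $2^\rho$, so Bézout's theorem leaves no other zeros. It therefore suffices to prove (i) and (ii) for a general complex member.

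The first ρ forms define an irreducible cone of dimension at least 2. Quadrics through p embed the complement of p. By Bertini's theorem, $Q_1,\dots,Q_{s-1}$ thus define a reduced irreducible curve Y. Being a complete intersection, Y lies in no hyperplane and on exactly s−1 independent quadrics.

Modulo these, the quadrics through p form a space of dimension $m_s$. They map Y birationally onto a curve spanning $\mathbb P^{m_s-1}$. The zeros other than p form a general hyperplane section of that curve.

We use the general position theorem: any N points of a general hyperplane section of an irreducible curve spanning $\mathbb P^N$ are linearly independent (Arbarello et al., 1985, Chapter III). With $N=m_s-1$, this gives (ii).

It also shows that any N points of the section determine the hyperplane. Since N ≥ s+1, the N-tuples on Y that violate (i), with or without p adjoined, lie in a proper closed subset of $Y^N$. They determine a family of hyperplanes of dimension less than N, which a general hyperplane avoids. This gives (i). ∎

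**Lemma 4.** *Suppose that a good system of order k has c zeros, at least j of which are unmarked, where 0 ≤ j ≤ k. Then there is a good system of order k+1 with c−j+1 zeros and one additional marked zero.*

*Proof.* By (i), some real linear form ℓ vanishes at j chosen unmarked zeros and at no others. Scale the other zeros so that ℓ(x) = 1. Adjoin a variable t and the equation

$$\ell(x)\,t=q(x), \tag{11}$$

where q is a general real quadratic form.

Since q is nonzero at the j chosen zeros, no solution lies over them. Each other zero lifts to (x, q(x)) and keeps its mark, if any. There is one more zero, v = (0,1), which we mark. For each of the finitely many sets to be checked, it suffices to find one q that makes the set independent.

For (i), only sets of k+2 lifted zeros need attention. Their projections satisfy a unique relation $\sum\lambda_xx=0$, with all coefficients nonzero. Some product q of two linear forms vanishes at exactly k+1 of these points. Then $\sum\lambda_xq(x)\ne0$, so the lifts are independent.

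For (ii), take $m_{k+1}$ zeros including all marked ones, and remove v. Split the remaining $m_k+k$ zeros into a set T of k+1 unmarked zeros and a set S of $m_k-1$ zeros. By (ii) for the old system, the squares of S ∪ {x} are independent for every x ∈ T. Hence some q vanishes on S and nowhere on T.

For this q, the off-diagonal block of a relation between the new squares reads $\sum_{x\in T}\lambda_xq(x)x=0$. By (i), the coefficients on T vanish. The upper block then shows that those on S vanish. Finally, so does the coefficient of vv′. ∎

**Example 3.** I×I×(I(I−1)/2+1) arrays with symmetric slices

Start from Lemma 3, with $c=2^s-2^\rho+1$ and s ≤ n. Apply Lemma 4 at the orders k = s, …, n−1. The step at order k can change the number of zeros by any integer from 1−k to 1. With N = n(n−1)/2, we can therefore reach exactly $m_n=N+n+1$ zeros if

$$N+s+1\ \le\ c\ \le\ 2N+2-\tfrac12(s-1)(s-2). \tag{12}$$

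There are enough unmarked zeros at each step. Indeed, their number only decreases, and its final value $m_n-(n-s+1)$ is positive. The resulting system has independent squares by (ii), and gives $k_A=I$ by (i).

For n = 1, take $A=I_2$. For n = 2, 3, 5, 6, 7, condition (12) holds with (s,ρ) = (2,0), (3,1), (4,0), (5,3), (5,0), respectively.

For larger n, read (12) as an interval for N. The pair (6,0) gives [36, 57]. Consider the sequence of pairs

$$(6,0),\ (7,5),\ (7,0),\ (8,6),\ (8,0),\ \dots$$

The intervals for (s,0) and (s+1,s−1) overlap when $2^s\ge s^2+3s+2$. Those for (s+1,s−1) and (s+1,0) overlap when $2^{s+1}\ge s^2+3s$. Both inequalities hold for s ≥ 6. So every N ≥ 36, and hence every n ≥ 9, is covered.

In these cases s ≤ n is automatic, because $2^{s-1}<c\le n^2<2^n$. Only n = 4 and n = 8 have been omitted. This completes the proof of Theorem 2. ∎

## 5. Discussion

The first counterexample of Stegeman and Ten Berge (2006) attains the bound (2), and it belongs to an infinite family with that property. For min(I,J) ≤ 4, equality of ranks and k-ranks does not lower the largest number of components compatible with uniqueness over ℂ. The same holds for symmetric slices, with the two possible exceptions stated. In the 4×J examples, the sum of the k-ranks falls short of Kruskal's requirement by 2J−4. In the symmetric examples, $2^{I-1}$ components collapse to I(I−1)/2+1.

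These solutions occur with probability zero, apart from the cases I = 2, J = 2 and, for symmetric slices, I = 3. Arbitrarily small changes in the component matrices produce many complex solutions. Consequently, no sufficient condition for uniqueness over ℂ that is stable under small perturbations can detect them.

Two questions are not settled here. We have not obtained full k-rank for symmetric slices with I = 5 or I = 9, although the bound (3) is attained there. More importantly, we have neither a construction nor an obstruction at the critical rank for nonsymmetric arrays with min(I,J) ≥ 5. Lemma 2 would apply to such arrays, but we have not found equations that play the role of (6)–(9).
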